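# Heuristic linear fractional pricing and the number of simplex pivots

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithm LFP of Bouarab, Desaulniers and Desrosiers solves a linear program in standard form through a sequence of linear fractional pricing problems. This paper asks what can be guaranteed when each pricing problem is solved only within a factor $q\in(0,1]$. For a linear program with an optimal solution and a nonzero right-hand side, we exhibit a potential that is multiplied by at most $1-q/2$ at every iteration, however small $q$ is. A nondegenerate simplex pivot with Dantzig's rule turns out to be such a heuristic solution, $q$ being the share of the entering variable in the sum of the variables. If there are $n$ variables, and each variable that becomes positive does so with a share of at least $1/\alpha$, there are $O(n\alpha\log 2\alpha)$ nondegenerate pivots. Up to a constant factor, the Kitahara–Mizuno bound therefore holds with its ratio measured inside each basic solution instead of across all of them. For deterministic Markov decision processes with $|V|$ states, $|E|$ actions and action-dependent discount factors, we lower Post and Ye's bound on the number of Dantzig pivots from $O(|V|^5|E|^3\log^2|V|)$ to $O(|V|^3|E|^2\log^2|V|)$.

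**Key Words:** Linear fractional program, heuristic pricing, Dantzig's rule, strongly polynomial bound, deterministic Markov decision process.

## 1 Introduction

This paper studies heuristic solutions to the pricing problem of Algorithm LFP [2]. Given the cost of the current solution to a linear program $LP$, that problem looks for the feasible solution with the largest ratio of cost saving to sum of the variables. Bouarab et al. [2] prove that, with exact pricing, the sum of the variables increases and the minimum reduced cost tends to zero super-geometrically. They also suggest heuristic pricing, and warn that both properties are then lost.

The same authors note that LFP has a feature in common with the *primal simplex* (PS) and *improved primal simplex* (IPS) algorithms: the dual objective always equals the current primal cost. We ask a question that connects these two remarks. *How good is a simplex pivot as a heuristic solution to the linear fractional pricing problem, and what does a heuristic of that quality guarantee?*

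Throughout, $LP$ is in standard form, has an optimal solution and has a nonzero right-hand side. PS uses Dantzig's rule of the minimum reduced cost, with arbitrary tie-breaking. The answer has three parts.

- Heuristic pricing within any fixed factor $q>0$ converges geometrically with ratio $1-q/2$. The range of the sum of the variables affects only the leading constant (Corollary 1). The closest earlier analysis, for inexact Newton steps [1], requires $q>1/2$.
- A nondegenerate pivot of PS or IPS achieves a factor equal to its step size divided by the new sum of the variables. If every variable that becomes positive receives at least a fraction $1/\alpha$ of that sum, these factors add up to at most $1+n(2+16\ln\alpha)$, where $n$ is the number of variables (Proposition 5). Unlike the bound of Kitahara and Mizuno [9], this never compares entries of two different solutions.
- On deterministic Markov decision processes with action-dependent discount factors, PS makes $O(|V|^3|E|^2\log^2|V|)$ pivots (Proposition 6). This improves the best general bound we know of, that of Post and Ye [11], by a factor $|V|^2|E|$. It improves the bound of Hansen et al. [7], which needs all the discount factors close to one, by a factor $|V||E|$.

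Section 2 defines heuristic pricing, and Section 3 relates it to Newton's method, PS and IPS. Section 4 introduces the potential and derives the convergence rate. Section 5 turns this rate into iteration bounds. Section 6 treats Markov decision processes, and Section 7 concludes.

## 2 The pricing step solved heuristically

Let $LP$ be

$$z^\star:=\min\{\mathbf c^\intercal\mathbf x \mid \mathbf x\in P\},\qquad P:=\{\mathbf x\ge\mathbf 0\mid \mathbf A\mathbf x=\mathbf b\},\tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has full row rank, $\mathbf b\ne\mathbf 0$, and the minimum is attained.

**Notation.** We write $s(\mathbf x):=\mathbf 1^\intercal\mathbf x$ and call $x_j/s(\mathbf x)$ the *share* of variable $j$ in $\mathbf x$. For an iterate $\mathbf x^k$, let $z^k:=\mathbf c^\intercal\mathbf x^k$ and $s^k:=s(\mathbf x^k)$. The smallest and largest sums of an extreme point of $P$ are $s_{min}$ and $s_{max}$. Thus $s(\mathbf x)\ge s_{min}>0$ on $P$. A dual vector $\boldsymbol\pi$ defines the reduced costs $\bar{\mathbf c}:=\mathbf c-\mathbf A^\intercal\boldsymbol\pi$.

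### 2.1 The pricing problem

At a *level* $\zeta\ge z^\star$, the pricing problem is

$$\lambda(\zeta):=\max_{\mathbf x\in P}\ \frac{\zeta-\mathbf c^\intercal\mathbf x}{s(\mathbf x)}.\tag{2}$$

The minimum reduced cost of [2] is $\mu^{k+1}=-\lambda(z^k)$.

The maximum is attained at an extreme point. Indeed, let $\lambda\ge0$ be the largest ratio over the extreme points. Every ray $\mathbf d$ of $P$ satisfies $\mathbf d\ge\mathbf 0$ and $\mathbf c^\intercal\mathbf d\ge0$, so

$$\min_{\mathbf x\in P}\ (\mathbf c+\lambda\mathbf 1)^\intercal\mathbf x=\zeta,\tag{3}$$

and hence $\lambda=\lambda(\zeta)$. The function $\lambda(\cdot)$ is nondecreasing, and it is positive exactly when $\zeta>z^\star$.

### 2.2 Dual certificates

A *certificate* at level $\zeta\ge z^\star$ is a pair $(\boldsymbol\pi,\Delta)$ such that $\mathbf b^\intercal\boldsymbol\pi=\zeta$ and $\bar{\mathbf c}\ge-\Delta\mathbf 1$. It satisfies

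$$\bar{\mathbf c}^\intercal\mathbf x=\mathbf c^\intercal\mathbf x-\zeta,\qquad\forall\,\mathbf x\in P.\tag{4}$$

Part a) of the next lemma is the dual form of the pricing problem given in [2]. Part b) is a variable elimination argument in the manner of Ye [13] and Kitahara and Mizuno [9].

**Lemma 1** *Let $\zeta\ge z^\star$ and $\alpha\ge1$.*

*a) Every certificate at level $\zeta$ has $\Delta\ge\lambda(\zeta)$, and one of them has $\Delta=\lambda(\zeta)$.*

*b) If variable $j$ has a share of at least $1/\alpha$ in some $\mathbf x\in P$ of cost at most $\zeta$, then every certificate at level $\zeta$ satisfies $\bar c_j\le(\alpha-1)\Delta$.*

**Proof.** By (4), $\zeta-\mathbf c^\intercal\mathbf x\le\Delta s(\mathbf x)$ on $P$, so $\Delta\ge\lambda(\zeta)$. An optimal dual solution to (3) gives equality. For b), the vector $\bar{\mathbf c}+\Delta\mathbf 1$ is nonnegative, so

$$(\bar c_j+\Delta)\,\frac{s(\mathbf x)}{\alpha}\le(\bar{\mathbf c}+\Delta\mathbf 1)^\intercal\mathbf x=\mathbf c^\intercal\mathbf x-\zeta+\Delta s(\mathbf x)\le\Delta s(\mathbf x).\qquad\square$$

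### 2.3 The algorithm

The heuristic version of LFP, called HLFP, reads as follows.

1. Choose a level $\zeta^1\ge z^\star$, for instance the cost of a feasible solution. Set $k=1$.
2. If $\lambda(\zeta^k)=0$, stop: $\zeta^k$ is the optimal value.
3. Find a solution $\mathbf x^k\in P$ of *quality* $q_k\in(0,1]$, meaning that
$$\zeta^k-z^k\ \ge\ q_k\,\lambda(\zeta^k)\,s^k.\tag{5}$$
4. Choose $\zeta^{k+1}\in[z^\star,z^k]$, set $k:=k+1$, and go to Step 2.

A *run* is a finite sequence $(\zeta^k,\mathbf x^k,q_k)$, $k=1,\dots,K$, that can be produced in this way. It need not reach optimality. The costs $z^k$ decrease strictly along a run.

Algorithm LFP is the case $q_k=1$ and $\zeta^{k+1}=z^k$. Allowing $\zeta^{k+1}<z^k$ lets another procedure improve the solution between two pricing steps. We use this freedom in Section 6.

## 3 Related works

### 3.1 The Newton–Dinkelbach method

Each $\mathbf x\in P$ defines an affine minorant $\zeta\mapsto(\zeta-\mathbf c^\intercal\mathbf x)/s(\mathbf x)$ of the convex function $\lambda(\cdot)$, with root $\mathbf c^\intercal\mathbf x$. LFP is thus Newton's method for $\lambda(\cdot)$, in the form given by Dinkelbach [5]. Radzik [12] analyzes exact steps through the product of the current value and the current slope. Dadush et al. [4] give an accelerated variant.

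Aravkin et al. [1] allow minorants whose value is within a factor $\alpha$ of the true one, which is condition (5) with $q_k=1/\alpha$. Their iteration bound is a logarithm in base $2/\alpha$, so it applies only when $\alpha<2$. The qualities met below are as small as $1/(2|V|)$.

### 3.2 The primal simplex algorithm

Let $\mathbf x^0,\dots,\mathbf x^K$ be successive distinct solutions visited by PS. Consider the nondegenerate pivot from $\mathbf x^{k-1}$ to $\mathbf x^k$. Let $\boldsymbol\pi^k$ be the dual vector of the basis just before this pivot, $\bar{\mathbf c}^k$ its reduced costs, and $-\Delta_k<0$ their minimum. Let $t_k>0$ be the step size, that is, the value of the entering variable in $\mathbf x^k$. Then

$$\bar{\mathbf c}^k\ge-\Delta_k\mathbf 1,\qquad \bar c^k_j=0\ \text{ whenever }x^{k-1}_j>0,\qquad z^{k-1}-z^k=\Delta_k t_k.\tag{6}$$

The second property gives $\mathbf b^\intercal\boldsymbol\pi^k=z^{k-1}$, as noted in [2]. Hence $(\boldsymbol\pi^k,\Delta_k)$ is a certificate at level $z^{k-1}$.

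Extending the work of Ye [13], Kitahara and Mizuno [9] bound the number of distinct solutions by $n\lceil m\Gamma\ln(m\Gamma)\rceil$. Here $\Gamma$ is the ratio of the largest to the smallest positive entry over *all* basic feasible solutions. Their starting point is that a pivot removes at least a fraction $t_k/s(\mathbf x^\star)$ of the optimality gap, where $\mathbf x^\star$ is optimal. This says little when $\mathbf x^\star$ is much larger than the current solution.

### 3.3 The improved primal simplex algorithm

Let $L$ be the set of variables at zero in $\mathbf x^{k-1}$. We take IPS [6] in the form described in [2]: the reduced costs of the positive variables are fixed at zero, and the minimum reduced cost over $L$ is maximized. The dual of this pricing problem is

$$-\Delta_k=\min\{\mathbf c^\intercal\mathbf d\mid \mathbf A\mathbf d=\mathbf 0,\ \mathbf d_L\ge\mathbf 0,\ \mathbf 1^\intercal\mathbf d_L=1\}.$$

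When $\Delta_k>0$, the algorithm moves to $\mathbf x^k=\mathbf x^{k-1}+t_k\mathbf d$ along an optimal $\mathbf d$, with the largest feasible step size $t_k>0$. Properties (6) hold again, and $t_k$ is the total value of the variables that become positive.

## 4 Basic properties

We first measure the quality of a pivot.

**Proposition 1** *Let $\mathbf x^0,\dots,\mathbf x^K$ be successive distinct solutions visited by PS or IPS, and let $q_k:=t_k/s^k$. Then*

$$q_k\Delta_k\le\lambda(z^{k-1})\le\Delta_k,\tag{7}$$

*and $(z^{k-1},\mathbf x^k,q_k)$, $k=1,\dots,K$, is a run of HLFP.*

**Proof.** Clearly $0<q_k\le1$. By (6), the ratio of $\mathbf x^k$ in (2) at level $z^{k-1}$ is $q_k\Delta_k$, which gives the left inequality. The right one is Lemma 1a). Hence $z^{k-1}-z^k=q_k\Delta_ks^k\ge q_k\lambda(z^{k-1})s^k$. $\square$

The oscillations of the minimum reduced cost in PS and IPS are therefore limited at nondegenerate pivots. For $k<l$, relation (7) and the monotonicity of $\lambda(\cdot)$ give $\Delta_l\le\Delta_k/q_l$. The sum of the variables is controlled in a similar way.

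**Proposition 2** *In a run, every $\mathbf x\in P$ of cost at most $z^k$ satisfies $s(\mathbf x)\ge q_ks^k$. In particular, $s^l\ge q_ks^k$ for all $l>k$.*

**Proof.** We have $\lambda(\zeta^k)s(\mathbf x)\ge\zeta^k-\mathbf c^\intercal\mathbf x\ge\zeta^k-z^k\ge q_k\lambda(\zeta^k)s^k$, and $\lambda(\zeta^k)>0$. $\square$

To obtain a convergence rate, we square the denominator of the pricing problem:

$$\psi(\zeta):=\sup_{\mathbf x\in P}\ \frac{\zeta-\mathbf c^\intercal\mathbf x}{s(\mathbf x)^2},\qquad\zeta\ge z^\star.\tag{8}$$

This is Radzik's product of value and slope, but maximized over all the minorants given by $P$, including those of non-extreme points. The function $\psi$ is finite and nondecreasing. It vanishes at $z^\star$ and is positive above $z^\star$.

**Proposition 3** *In a run, $\psi(z^k)\le(1-q_k/2)\,\psi(\zeta^k)$ for every $k$.*

**Proof.** Write $q=q_k$, $\zeta=\zeta^k$ and $\delta=\zeta-z^k>0$. Take any $\mathbf x\in P$ with $H:=z^k-\mathbf c^\intercal\mathbf x>0$, and let $s=s(\mathbf x)$ and $u=s^k/s$. It suffices to show that $H/s^2\le(1-q/2)\psi(\zeta)$.

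By (2), $H+\delta\le\lambda(\zeta)s$. By (5), $\delta\ge qu\lambda(\zeta)s$. Thus $\delta\ge qu(H+\delta)$, which implies $qu<1$ and

$$H\le(1-qu)(H+\delta),\qquad \delta\ge\frac{qu}{1-qu}\,H.\tag{9}$$

If $u\ge1/2$, the first inequality gives

$$H/s^2\le(1-q/2)(H+\delta)/s^2\le(1-q/2)\psi(\zeta).$$

If $u<1/2$, let $\tau=u/(1-u)\in(0,1)$ and consider $\mathbf x'=\tau\mathbf x+(1-\tau)\mathbf x^k\in P$. This solution has $s(\mathbf x')=2us$ and $\zeta-\mathbf c^\intercal\mathbf x'=\delta+\tau H$. The second inequality in (9) yields

$$\psi(\zeta)\ \ge\ \frac{\delta+\tau H}{4u^2s^2}\ \ge\ \frac H{s^2}\left(\frac q{4u(1-qu)}+\frac1{4u(1-u)}\right).$$

We have $4u(1-u)\le1$. The function $4u(1-qu)$ is nondecreasing on $[0,1/2]$, so it is at most $2-q$. The parenthesis is therefore at least $q/(2-q)+1=1/(1-q/2)$. $\square$

**Corollary 1** *Let $r=s_{min}/s_{max}$. In a run,*

$$\lambda(z^k)\le\frac{\lambda(\zeta^1)}{r}\prod_{i=1}^k\Big(1-\frac{q_i}2\Big),\qquad z^k-z^\star\le\frac{\zeta^1-z^\star}{r^2}\prod_{i=1}^k\Big(1-\frac{q_i}2\Big).$$

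**Proof.** Apply Proposition 3 repeatedly, using $\psi(\zeta^{i+1})\le\psi(z^i)$. The optima in (1) and (2) are attained at extreme points, so

$$\frac{\lambda(\zeta)}{s_{max}}\le\psi(\zeta)\le\frac{\lambda(\zeta)}{s_{min}},\qquad\frac{\zeta-z^\star}{s_{max}^2}\le\psi(\zeta)\le\frac{\zeta-z^\star}{s_{min}^2}.$$

Both estimates follow. $\square$

The dependence on the quality is optimal up to the factor $1/2$. When $s(\mathbf x)$ is constant on $P$, a step with equality in (5) multiplies the gap by exactly $1-q_k$.

**Remark.** The proofs of Propositions 2 and 3 use only that the pairs $(s(\mathbf x),\mathbf c^\intercal\mathbf x)$ form a convex set with $s>0$. They therefore also remove the restriction $\alpha<2$ from the inexact Newton method of [1].

Indeed, let $f$ be convex and nondecreasing on an interval, with largest root $z^\star$, and let $z^0>z^\star$. The pairs $(s,z)$ with $s>0$ and $\zeta-z\le sf(\zeta)$ for all $\zeta$ form a convex set, for which $\lambda\le f$. Step $k$ of the method selects such a pair $(s^k,z^k)$ with $(z^{k-1}-z^k)/s^k\ge f(z^{k-1})/\alpha$. Proposition 2 gives $\psi(z^1)\le\alpha f(z^0)/s^1$. For $z^k>z^\star$, a tangent to $f$ at $z^k$ gives $\psi(z^k)\ge f(z^k)^2/(z^0-z^\star)$. For every $\alpha\ge1$ and $k\ge1$, we obtain

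$$f(z^k)^2\le\Big(1-\frac1{2\alpha}\Big)^{k-1}\,\frac{\alpha f(z^0)(z^0-z^\star)}{s^1}.$$

## 5 The number of iterations

Corollary 1 still involves $r$ and the initial gap. We now remove both, under a condition on the shares of the variables.

### 5.1 Heuristic pricing

The bounds rest on the following lemma. It shows that, over a part of a run in which the cost decreases little, the potential can only fall by a power of $\alpha$.

**Lemma 2** *Let $\alpha\ge1$, and let $g<h$ be two indices of a run with $q_g,q_h\ge1/\alpha$. If*

$$z^g-z^h\le\alpha(\alpha-1)\,\lambda(z^h)\,s^g,\tag{10}$$

*then $\sum_{k=g}^hq_k\le2+16\ln\alpha$.*

**Proof.** Let $G=z^g-z^h>0$ and $\lambda=\lambda(z^h)$. By (10), $\lambda>0$.

We first bound $\psi(z^g)$ from above. Any $\mathbf x\in P$ of cost at most $z^g$ satisfies $s(\mathbf x)\ge s^g/\alpha$ by Proposition 2, and $z^g-\mathbf c^\intercal\mathbf x\le G+\lambda s(\mathbf x)$ by (2). Hence

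$$\psi(z^g)\le\frac{\alpha^2G}{(s^g)^2}+\frac{\alpha\lambda}{s^g}\le\big(\alpha^3(\alpha-1)+\alpha\big)\frac\lambda{s^g}\le\frac{\alpha^4\lambda}{s^g}.\tag{11}$$

We next bound $\psi(\zeta^h)$ from below. Since $z^h<\zeta^h\le z^g$, condition (5) gives $G\ge\zeta^h-z^h\ge\lambda s^h/\alpha$. With (10), this implies $s^h\le\alpha^3s^g$. Therefore

$$\psi(\zeta^h)\ge\frac{\zeta^h-z^h}{(s^h)^2}\ge\frac\lambda{\alpha s^h}\ge\frac\lambda{\alpha^4s^g}.\tag{12}$$

Combining (11), (12) and Proposition 3, we find

$$\alpha^{-8}\le\frac{\psi(\zeta^h)}{\psi(z^g)}\le\prod_{g<k<h}\Big(1-\frac{q_k}2\Big)\le\exp\Big(-\frac12\sum_{g<k<h}q_k\Big).$$

Take logarithms and add $q_g+q_h\le2$. $\square$

For a run of length $K$, let $S_k$ be the set of variables that are positive in at least one of $\mathbf x^k,\dots,\mathbf x^K$. A *phase* is a maximal interval of indices on which $S_k$ is constant. These sets are nonempty and nested, so there are at most $n$ phases.

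**Proposition 4** *Let $\alpha\ge1$. Consider a run in which, for every $k$, we have $q_k\ge1/\alpha$ and every positive variable of $\mathbf x^k$ has a share of at least $1/\alpha$. Then*

$$\sum_{k=1}^Kq_k\le n(2+16\ln\alpha).$$

**Proof.** We show that each phase contributes at most $2+16\ln\alpha$. This is clear for a phase with one index. Otherwise, let $g<h$ be its first and last indices, and take a certificate at level $z^h$ with $\Delta=\lambda(z^h)$.

A variable $j$ that is positive in $\mathbf x^g$ belongs to $S_g=S_h$. It thus has a share of at least $1/\alpha$ in some $\mathbf x^l$ with $l\ge h$. Lemma 1b) gives $\bar c_j\le(\alpha-1)\lambda(z^h)$. By (4),

$$z^g-z^h=\bar{\mathbf c}^\intercal\mathbf x^g\le(\alpha-1)\lambda(z^h)s^g,$$

and Lemma 2 applies. $\square$

### 5.2 Simplex pivots

The certificates of PS and IPS give a zero reduced cost to every positive variable. For this reason, the share of a variable only matters at the moment when it becomes positive.

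**Proposition 5** *Let $\mathbf x^0,\dots,\mathbf x^K$, $K\ge1$, be successive distinct solutions visited by PS or IPS, and let*

$$\alpha:=\max\{s^k/x^k_j\mid 1\le k\le K,\ 1\le j\le n,\ x^{k-1}_j=0<x^k_j\}.$$

*Then*

$$\frac K\alpha\ \le\ \sum_{k=1}^K\frac{t_k}{s^k}\ \le\ 1+n(2+16\ln\alpha).\tag{13}$$

**Proof.** Consider the run of Proposition 1. The step size $t_k$ is at least the value of some variable that becomes positive. Hence $q_k=t_k/s^k\ge1/\alpha$, which proves the left inequality.

Remove index $K$ from the last phase. It contributes at most 1 to the sum. As before, it remains to verify (10) when $g<h\le K-1$ and $S_g=S_h$. We use the certificate $(\boldsymbol\pi^{h+1},\Delta_{h+1})$ at level $z^h$. Let $j$ be positive in $\mathbf x^g$.

- If $x^h_j>0$, then $\bar c^{h+1}_j=0$ by (6).
- If $x^h_j=0$, then, since $j\in S_h$, there is a first index $l>h$ with $x^l_j>0$. The share of $j$ in $\mathbf x^l$ is at least $1/\alpha$, so $\bar c^{h+1}_j\le(\alpha-1)\Delta_{h+1}$ by Lemma 1b).

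By (4), $z^g-z^h\le(\alpha-1)\Delta_{h+1}s^g$. By (7), $\Delta_{h+1}\le\alpha\lambda(z^h)$. Together, these give (10). $\square$

If $\bar q$ denotes the average of $t_k/s^k$, the right inequality in (13) reads $K\le\big(1+n(2+16\ln\alpha)\big)/\bar q$. In this form, the smallest share enters only through a logarithm.

### 5.3 Special cases

A basic solution has at most $m$ positive entries, so Proposition 5 has the following consequence.

**Corollary 2** *Suppose that, within each basic feasible solution, the largest entry is at most $\rho$ times the smallest positive entry. Then PS makes $O(nm\rho\log(2m\rho))$ nondegenerate pivots.*

One can always take $\rho\le\Gamma$, so this contains the bound of [9] up to a constant factor. The two parameters can be arbitrarily far apart on programs with a single nonhomogeneous constraint,

$$\min\{\mathbf c^\intercal\mathbf x\mid\mathbf M\mathbf x=\mathbf 0,\ \mathbf p^\intercal\mathbf x=1,\ \mathbf x\ge\mathbf 0\},$$

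such as those produced by the Charnes–Cooper transformation [3]. Every basic feasible solution then spans an extreme ray of the cone $\{\mathbf x\ge\mathbf 0\mid\mathbf M\mathbf x=\mathbf 0\}$. Hence $\rho$ is bounded in terms of $\mathbf M$ alone, whereas $\Gamma$ also depends on $\mathbf p$. In the minimum cost-to-time ratio cycle problem, for example, $\rho=1$ for all positive transit times.

The linear dependence on $\rho$ is necessary up to logarithmic factors. Kitahara and Mizuno [8] give a Klee–Minty cube with $n=2m$ and $\Gamma=2^m-1$ on which Dantzig's rule can make $2^m-1$ nondegenerate pivots.

#### A numerical example

The factor $n$ in (13) is necessary as well. Consider

$$\min\Big\{\sum_{j=1}^n4^{-j}x_j\ \Big|\ \sum_{j=1}^n2^{-j}x_j=1,\ \mathbf x\ge\mathbf 0\Big\}.$$

When $x_k=2^k$ is basic, the reduced cost of $x_j$ is $4^{-k}(y^2-y)$ with $y=2^{k-j}$. For $k<n$, it is smallest at $j=k+1$. Starting with $x_1$ basic, PS thus makes $n-1$ pivots. Here $\alpha=\rho=1$, while $\Gamma=2^{n-1}$.

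## 6 Deterministic Markov decision processes

Consider a directed graph $(V,E)$ with $|V|\ge2$, in which every vertex has an outgoing arc. Loops and parallel arcs are allowed. Vertices represent states and arcs represent actions. Each arc $e$ has a cost $c_e$ and its own discount factor $\gamma_e\in[0,1)$. Define $LP(\mathbf b)$ as

$$\begin{aligned}\min\quad&\sum_{e\in E}c_ex_e\\ \text{s.t.}\quad&\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}\gamma_ex_e=b_i\quad[\pi_i]\qquad\forall i\in V\\&\mathbf x\ge\mathbf 0.\end{aligned}\tag{14}$$

The decision process is $LP(\mathbf 1)$. We also use $LP(\mathbf u_i)$, where $\mathbf u_i$ is the unit vector of vertex $i$. Adding the constraints shows that all these programs have bounded domains.

For PS on $LP(\mathbf 1)$, Post and Ye [11] prove the first strongly polynomial bounds, and Hansen et al. [7] improve them in two cases, see Table 1. Earlier, Madani [10] used Newton's method to obtain weakly polynomial bounds for variants of policy iteration. Howard's policy iteration, by contrast, can take exponentially many iterations [14].

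**Table 1:** Bounds on the number of Dantzig pivots for $LP(\mathbf 1)$.

| Discount factors | Earlier bound | Proposition 6 |
|---|---|---|
| Arbitrary | $O(\lvert V\rvert^5\lvert E\rvert^3\log^2\lvert V\rvert)$ [11] | $O(\lvert V\rvert^3\lvert E\rvert^2\log^2\lvert V\rvert)$ |
| All sufficiently close to one | $O(\lvert V\rvert^4\lvert E\rvert^3\log^2\lvert V\rvert)$ [7] | $O(\lvert V\rvert^3\lvert E\rvert^2\log^2\lvert V\rvert)$ |
| All equal | $O(\lvert V\rvert^2\lvert E\rvert^2\log^2\lvert V\rvert)$ [7] | No improvement |

From [11], we borrow the decomposition of the flow by starting vertex and the separate treatment of the pivots that create a cycle. The gain comes from counting those pivots with Proposition 4, without sorting the cycles by their discount factors.

### 6.1 Policies and slow cycles

A *policy* $B$ consists of one outgoing arc per vertex. In a feasible solution to $LP(\mathbf 1)$, at least one unit leaves each vertex, so every feasible basis is a policy. Conversely, the matrix of a policy is strictly diagonally dominant by columns, hence nonsingular.

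The basic solution $\mathbf x^{B,i}$ of $LP(\mathbf u_i)$ is obtained by following the arcs of $B$ forever from $i$. Each time an arc is traversed, it receives the product of the discount factors of the arcs traversed before it. The basic solution of $LP(\mathbf 1)$ is $\mathbf x^B=\sum_i\mathbf x^{B,i}$. Its basic entries are at least 1, so every policy is feasible and every pivot is nondegenerate.

The dual vector $\boldsymbol\pi^B$ and the reduced costs do not depend on the right-hand side, and $\pi^B_i=\mathbf c^\intercal\mathbf x^{B,i}$. Suppose that PS pivots from $B$ to $B'$ on an arc $e$ of reduced cost $-\Delta$. Then $(\boldsymbol\pi^B,\Delta)$ is a certificate for every $LP(\mathbf u_i)$, at level $\pi_i^B$. By (4),

$$\pi^B_i-\pi^{B'}_i=\Delta\,x^{B',i}_e\ge0,\qquad\forall i\in V.\tag{15}$$

Call a cycle $C$ *slow* if $\gamma(C):=\prod_{e\in C}\gamma_e\ge1/2$. The description of $\mathbf x^{B,i}$ gives two facts.

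- **(F1)** If an arc $e\in B$ is not on a slow cycle of $B$, then $x^{B,i}_e\le2$ for every $i$. Indeed, either $e$ is traversed at most once, or it lies on a cycle $C$ with $1/(1-\gamma(C))<2$.
- **(F2)** If $i$ is on a slow cycle $C$ of $B$, then $\mathbf x^{B,i}$ has support $C$, and each arc of $C$ has a share of at least $1/(2|C|)$. Indeed, the positive entries lie between $\gamma(C)/(1-\gamma(C))$ and $1/(1-\gamma(C))$.

A pivot is *major* if the entering arc lies on a slow cycle of the new policy, and *minor* otherwise.

### 6.2 Counting the pivots

A major pivot acts as a heuristic pricing step in $|C|$ linear programs at once, one for each vertex of the new cycle $C$.

**Lemma 3** *On $LP(\mathbf 1)$, PS makes at most $2|V||E|\big(2+16\ln(2|V|)\big)$ major pivots.*

**Proof.** Fix a vertex $i$, and list in order the major pivots whose new slow cycle contains $i$. Suppose that the $k$-th one goes from $B$ to $B'$, with entering arc $e$ of reduced cost $-\Delta$ and new cycle $C_k$. Set

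$$\zeta^k=\pi^B_i,\qquad\mathbf x^k=\mathbf x^{B',i},\qquad q_k=\frac1{2|C_k|}.$$

We claim that this is a run of HLFP on $LP(\mathbf u_i)$. By (15), (F2) and Lemma 1a),

$$\zeta^k-z^k=\Delta x^k_e\ge\Delta q_ks^k\ge q_k\lambda(\zeta^k)s^k.$$

The left side is positive, so $\zeta^k$ exceeds the optimal value of $LP(\mathbf u_i)$. Moreover, $\zeta^{k+1}\le z^k$ because, by (15), no intermediate pivot increases $\pi_i$. This proves the claim.

By (F2), Proposition 4 applies with $\alpha=2|V|$ and $n=|E|$. It gives

$$\sum_k\frac1{2|C_k|}\le|E|\big(2+16\ln(2|V|)\big).$$

Now add these inequalities over all $i\in V$. A major pivot with new cycle $C$ appears in $|C|$ of them, so it contributes exactly $1/2$ to the left side. $\square$

The minor pivots are handled by the argument of Post and Ye [11], adapted here to slow cycles.

**Lemma 4** *Let $N=2|V|^2$ and $T=\lceil N\ln N\rceil$. On $LP(\mathbf 1)$, PS makes fewer than $(2|E|+1)T$ consecutive minor pivots.*

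**Proof.** Let $B_0,\dots,B_R$ be successive policies linked by minor pivots. Define

$$\mathbf d^t=\boldsymbol\pi^{B_t}-\boldsymbol\pi^{B_R},\qquad D_t=\mathbf 1^\intercal\mathbf d^t=\mathbf c^\intercal\mathbf x^{B_t}-\mathbf c^\intercal\mathbf x^{B_R}.$$

By (15), $\mathbf d^t\ge\mathbf 0$. Also, $D_t>0$ for $t<R$. A cycle created by a pivot contains the entering arc, so every slow cycle of $B_t$ belongs to all of $B_0,\dots,B_t$.

*The gap decreases geometrically.* Let $t<R$, and let $-\Delta$ be the minimum reduced cost at $B_t$. An arc of $B_R\setminus B_t$ is on no slow cycle of $B_R$, so its value in $\mathbf x^{B_R}$ is at most $2|V|$ by (F1). There are at most $|V|$ such arcs, and the other arcs of $B_R$ have a zero reduced cost at $B_t$. Hence (4) gives $D_t\le N\Delta$. The next pivot has a step size of at least 1, so $D_{t+1}\le D_t-\Delta\le(1-1/N)D_t$. Consequently,

$$D_{t'}<D_t/N\qquad\text{whenever }t+T\le t'\le R.\tag{16}$$

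*The gap bounds the weights in a policy.* Call *item* an arc of $E$ or a slow cycle of $B_0$. There are at most $|E|+|V|\le2|E|$ items. The *weight* $w_e$ of an arc is its reduced cost at $B_R$. The weight of a cycle $C$ is $w_C=\max_{i\in C}d^0_i$.

If an arc $e$ from $i$ to $j$ belongs to $B_t$, then $c_e=\pi^{B_t}_i-\gamma_e\pi^{B_t}_j$, so

$$d^t_i=w_e+\gamma_ed^t_j,\tag{17}$$

and $w_e\le D_t$. If a slow cycle $C$ belongs to $B_t$, then $d^t_i=d^0_i$ for its vertices, because their dual values depend on $C$ alone. Hence $w_C\le D_t$. Every item of $B_t$ therefore has weight at most $D_t$.

*Some item is heavy.* Let $t<R$, and let $W$ be the maximum of zero and the weights of the items of $B_t$. Starting from any vertex $i$, apply (17) repeatedly along $B_t$ until a slow cycle is reached, or forever if none is. This writes $d^t_i$ as a nonnegative combination of numbers that are at most $W$.

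If a slow cycle is reached, there are at most $|V|$ coefficients, each at most 1. Otherwise, the coefficients add up to $s(\mathbf x^{B_t,i})$, which is at most $2|V|$ by (F1). In both cases $d^t_i\le2|V|W$, so $D_t\le NW$. Since $D_t>0$, some item of $B_t$ has weight at least $D_t/N$.

By (16), this item is absent from $B_{t+T},\dots,B_R$ when $t+T\le R$. Taking $t=0,T,2T,\dots$ produces $\lfloor R/T\rfloor$ distinct items. Hence $\lfloor R/T\rfloor\le2|E|$. $\square$

**Proposition 6** *For arbitrary costs and discount factors $\gamma_e\in[0,1)$, and from any initial policy, PS with Dantzig's rule solves $LP(\mathbf 1)$ in $O(|V|^3|E|^2\log^2|V|)$ pivots.*

**Proof.** By Lemma 3, there are $O(|V||E|\log|V|)$ major pivots. By Lemma 4, there are $O(|V|^2|E|\log|V|)$ minor pivots before the first of them, between any two consecutive ones, and after the last. $\square$

## 7 Conclusion

We have shown that the guarantees of Algorithm LFP weaken gradually under heuristic pricing. After a step of quality $q$, the sum of the variables never falls below $q$ times its new value, and the potential $\psi$ has lost at least a fraction $q/2$. Because PS and IPS keep their primal and dual objectives equal, their nondegenerate pivots are steps of this kind. This gives a pivot bound that depends only on shares within individual solutions, and a smaller strongly polynomial bound for deterministic Markov decision processes with action-dependent discounts.

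Two limitations remain. Proposition 5 does not count the degenerate pivots of PS. We also do not know whether Proposition 6 is tight. It exceeds the bound of [7] for a common discount factor by a factor $|V|$, and saving that factor in Lemma 4 would close the gap.
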